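# Bayesian free energy of ReLU networks with Gaussian inputs: Sharp asymptotic results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Bayesian free energy of neural networks with one hidden layer of ReLU units with biases, under Gaussian inputs and a Gaussian prior. Our expansions have bounded error, and they cover every target network and every width at which the free energy is $O(\log n)$. Unlike Watanabe's formula for analytic models, they can contain terms of order $\sqrt{\log n}$ and $\log\log\log n$. Their leading coefficient can be irrational, can depend on the prior variance, and can be smaller than every local learning coefficient.

## 1 Introduction

The marginal likelihood is the basic tool of Bayesian model comparison. Its negative logarithm, measured relative to the true distribution, is the *free energy* $F_n$ of a sample of size $n$. The mean of $F_n$ is also the cumulative Kullback–Leibler risk of Bayesian prediction [2, 13]. Here we ask how $F_n$ grows for a neural network with ReLU activation functions.

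Two classical answers are available for other models. For a regular model, $F_n$ is half the number of parameters times $\log n$, up to a bounded error [2, 11]. For a singular model that contains the true distribution, Watanabe [13] proved that

$$F_n=\lambda\log n-(\mu-1)\log\log n+O_p(1).\tag{1}$$

This formula underlies information criteria for singular models [4, 14] and complexity measures for neural networks [7], and it has three notable features. Firstly, only two scales appear, and $\mu$ is a positive integer. Secondly, the *learning coefficient* $\lambda$ is rational and is the same for all smooth positive priors. Thirdly, $\lambda$ is the smallest of the local learning coefficients of the parameters that realise the truth.

Watanabe's theorem assumes an analytic model and a compact parameter set. A ReLU network with a Gaussian prior satisfies neither assumption, although (1) is used as a guide to such networks [8]. It has remained open whether (1) holds for them, and what replaces it if not.

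In this paper we settle the question for one hidden layer and Gaussian inputs. We compute $F_n$ up to a bounded error and find that each of the three features can fail. The cause is that a Gaussian sample extends only to a distance of about $\sqrt{2\log n}$ from the origin. A hidden unit whose kink lies further away acts as the zero function or as an affine function, and the cost of placing units there produces the new terms. As a consequence, the posterior can leave every compact set even though the model contains the target. The marginal likelihood can also select a width larger than the smallest true one.

### 1.1 Paper structure

Section 2 compares our results with earlier work, and Section 3 specifies the model. The expansions are stated in Section 4 and applied to examples and to width selection in Section 5. Section 6 concludes. The theorems are proved in the Appendix.

## 2 Related work

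Our results are closest to those of Nagayasu and Watanabe [9], who prove bounds $\mathbb E F_n\le\lambda_{\rm ReLU}\log n+C$ for overparametrised ReLU networks of any depth, with a ReLU also at the output. For bounded or non-negative inputs they switch redundant units off at no cost, an idea that we also use. For general inputs their bound charges at least $\frac12\log n$ for each redundant unit of the first hidden layer. They give no lower bound. We treat only one hidden layer, but our upper and lower bounds match to within a constant. In the corresponding case (Theorem 1), the true charge per redundant unit is $\frac d2\log\log n$, where $d$ is the input dimension.

Murfet et al. [8] estimate learning coefficients of ReLU networks numerically. They point out that the Kullback–Leibler divergence need not be analytic, and suggest that this is probably not fundamental. Aoyagi [1] studies log canonical thresholds at a fixed true parameter by dividing the input space into regions on which the network is linear. Theorem 4 shows that in our setting the leading term of $F_n$ can lie below all such local quantities.

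Finally, we use three known ideas. The division of targets according to whether they need $m$, $m+1$ or $m+2$ units is due to Dereich and Kassing [3]. Kinks are detected through the Laplacian, as in [10]. The marginal likelihood is bounded by combining prior mass estimates with tests, as in the theory of posterior contraction [6].

## 3 Neural network model

We fix an input dimension $d\ge1$ and a width $k$, and consider the network

$$f_\theta(x)=c+\sum_{i=1}^k a_i\,(w_i^Tx+b_i)_+,\qquad x\in\mathbb R^d.\tag{2}$$

Under the prior $\pi$, all coordinates of $\theta=(c,(a_i,w_i,b_i)_{i\le k})$ are independent $\mathcal N(0,\tau)$, where $\tau>0$ is the variance. The data are $n$ independent pairs $(X_l,Y_l)$, with $X_l\sim\mathcal N(0,I_d)$ and with $Y_l-f^*(X_l)\sim\mathcal N(0,1)$ independent of $X_l$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal N(0,I_d))$, and $|\cdot|$ for the Euclidean norm. The likelihood ratio and the free energy are

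$$L_n(\theta)=\prod_{l=1}^n\frac{e^{-(Y_l-f_\theta(X_l))^2/2}}{e^{-(Y_l-f^*(X_l))^2/2}},\qquad F_n=-\log\int L_n\,d\pi .$$

The target $f^*$ is any network of the form (2), of any finite width. Since $u_+=(u+|u|)/2$, it can be written as

$$f^*(x)=v^Tx+v_0+\frac12\sum_{j=1}^m\gamma_j\,|u_j^Tx+q_j|,\tag{3}$$

where $\gamma_j\ne0$, $|u_j|=1$, and the hyperplanes $H_j=\{u_j^Tx+q_j=0\}$ are distinct. The normal derivative of $f^*$ jumps by $\gamma_j$ across $H_j$. Hence (3) is unique up to the order of the terms and the signs of the vectors $\omega_j=(u_j,q_j)$.

Each choice of orientations $s\in\{\pm1\}^m$ gives a representation

$$f^*(x)=v_s^Tx+c_s+\sum_{j=1}^m\gamma_j\big(s_j(u_j^Tx+q_j)\big)_+,\qquad (v_s,c_s)=(v,v_0)-\frac12\sum_{j=1}^m s_j\gamma_j\omega_j.\tag{4}$$

## 4 Asymptotic free energy results

Our expansions depend on the *residual slope* and on the number of *spare units*,

$$\Delta:=\min_s|v_s|,\qquad r:=k-m .$$

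If $\Delta=0$, then (4) realises $f^*$ with $m$ units. Every target can be realised with $m+2$ units, because $v_s^Tx=(v_s^Tx)_+-(-v_s^Tx)_+$. We write $F_n\simeq B_n$ to mean that $\mathbb E|F_n-B_n|=O(1)$ as $n\to\infty$. This implies both $F_n=B_n+O_p(1)$ and $\mathbb EF_n=B_n+O(1)$.

**Theorem 1.** *Suppose $\Delta=0$ and $r\ge0$. Then*
$$F_n\simeq\frac{m(d+1)+1}{2}\log n+\frac{rd}{2}\log\log n .$$

For $r\ge1$, the second term has a sign that (1) does not allow.

The case $\Delta>0$ includes every non-constant affine function, and every network to which a generic linear term has been added. For this case we put
$$\lambda_0:=\frac{(m+1)(d+1)}2 .$$

**Theorem 2.** *Suppose $\Delta>0$ and $r\ge2$. Then*
$$F_n\simeq\lambda_0\log n+\frac{\Delta}{\tau}\sqrt{2\log n}+\frac{2rd-d+3}{4}\log\log n-(r-2)\log\log\log n .$$

The second term has a simple interpretation. A unit that supplies a slope $g$ and has its kink at distance $t$ satisfies $(a^2+b^2)/2\ge|ab|=t|g|$. Supplying the residual slope from distance $\sqrt{2\log n}$ therefore costs $\Delta\sqrt{2\log n}/\tau$ in log prior density. Two such units can cancel each other's intercepts. A single one needs the output bias for this, which is more expensive.

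To state the result for one spare unit, let $c_*:=\max\{|c_s|:|v_s|=\Delta\}$. Call $f^*$ *leaky* if $\Delta>0$ and some $v_s$ is parallel to some $u_j$. A leaky target can be realised with $m+1$ units by placing two opposite units on $H_j$.

**Theorem 3.** *Suppose $\Delta>0$ and $r=1$, and let*
$$J_n=\frac{\Delta^2}{\tau}\log n+\frac{\Delta(1-c_*)}{\tau}\sqrt{2\log n}+\Big(\frac{d+3}{4}-\frac{3\Delta^2}{2\tau}\Big)\log\log n .$$
*Then $F_n\simeq\lambda_0\log n+\min\{J_n,\frac13\log n\}$ if $f^*$ is leaky, and $F_n\simeq\lambda_0\log n+J_n$ otherwise.*

The remaining cases are $r<0$, and $r=0$ with $\Delta>0$. In both, $F_n/\log n\to\infty$ in probability, so the classification is complete.

We next compare Theorem 2 with the local geometry of the model. The local learning coefficient of a parameter $\theta_0$ with $f_{\theta_0}=f^*$ is the volume exponent [7, 13]
$$\sup_{\mathcal K}\ \liminf_{n\to\infty}\frac{-\log\pi\{\theta\in\mathcal K:\|f_\theta-f^*\|^2\le1/n\}}{\log n},$$
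where $\mathcal K$ ranges over the compact neighbourhoods of $\theta_0$.

**Theorem 4.** *Suppose $\Delta>0$ and $r\ge2$. Then every parameter that realises $f^*$ has local learning coefficient at least $\lambda_0+1/(4d+16)$. The posterior mass of every compact set of parameters tends to zero in probability.*

Theorems 1, 2 and 4 are proved in Appendix A. Theorem 3 and the remaining cases are treated in Appendix B.

## 5 Illustration of the asymptotic expressions

Table 1 lists the limit of $F_n/\log n$ for a ReLU, a linear function and a leaky ReLU.

| $f^*(x)$ | $m$ | $\Delta$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|---|
| $(x_1)_+$ | 1 | 0 | $\frac{d+2}2$ | $\frac{d+2}2$ | $\frac{d+2}2$ |
| $\alpha x_1$ | 0 | $\alpha$ | $\frac{d+1}2+\frac{\alpha^2}\tau$ | $\frac{d+1}2$ | $\frac{d+1}2$ |
| $\max(x_1,\alpha x_1)$ | 1 | $\alpha$ | $\infty$ | $d+1+\min\{\frac13,\frac{\alpha^2}\tau\}$ | $d+1$ |

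*Table 1: Leading coefficients of the free energy, for $0<\alpha<1$.*

The leaky ReLU equals $(x_1)_+-\alpha(-x_1)_+$, so the model of width 2 contains it. When $\alpha^2<\tau/3$, its learning coefficient in that model varies continuously with the prior variance and is typically irrational. Adding a third unit lowers the coefficient. The next result describes width selection for all targets.

**Corollary 5.** *Fix $K\ge m+2$, and let $\hat k_n$ maximise the marginal likelihood over the widths $0,\dots,K$. With probability tending to one, $\hat k_n=m$ if $\Delta=0$, and $\hat k_n=m+2$ if $\Delta>0$.*

*Proof.* The denominator of $L_n$ does not depend on the width, so $\hat k_n$ minimises the free energy. By Section 4, the free energy at any other width exceeds that at the stated width by an amount tending to infinity in probability. $\square$

In particular, for every leaky target the marginal likelihood selects more units than are needed to realise it.

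## 6 Conclusions

We have found the free energy of one-hidden-layer ReLU networks up to a bounded error, for Gaussian inputs and a Gaussian prior. Watanabe's formula does not extend to this setting. For targets with a residual slope, even the leading term can be governed by parameters that escape to infinity.

The results are asymptotic at fixed dimension and width, and we have not tracked the constants. They determine the cumulative prediction risk. An expansion of the risk at a single sample size would need control of the increments of $\mathbb EF_n$.

Deeper networks are not covered. Their kinks lie on bent hypersurfaces, and the argument that locates the hidden units (Lemmas 3 and 4) would have to be replaced.

## A Proofs of Theorems 1, 2 and 4

Throughout, $n$ is large. The letter $C$ denotes a positive constant that may change from line to line and depends only on $d,k,\tau,f^*$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when this holds in both directions. We ignore the $\pi$-null set on which some parameter vanishes. Put
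$$\tilde x=(x,1),\qquad D_\theta=f_\theta-f^*,\qquad T=\sqrt{2\log n},\qquad\varepsilon_n=n^{-1/2}(\log n)^4,$$
$$\Theta_n=\{\theta:|\theta|_\infty\le\log n,\ \|D_\theta\|\le\varepsilon_n\}.$$

### A.1 Reduction to integrals against the prior

**Lemma 1.** *With probability at least $1-e^{-(\log n)^2/C}$, we have $\int_{\Theta_n^c}L_n\,d\pi\le e^{-(\log n)^2/C}$.*

*Proof.* Since $\mathbb EL_n(\theta)=1$, the integral over $\{|\theta|_\infty>\log n\}$ has expectation at most $e^{-(\log n)^2/C}$, and Markov's inequality applies to it.

Let $\mathcal R$ be the rest of $\Theta_n^c$. For $\theta\in\mathcal R$ we have $|D_\theta(x)|\lesssim(\log n)^2|\tilde x|$. The region $|x|>\log n$ therefore contributes at most $1/n$ to $\|D_\theta\|^2$. On the region $|x|\le\log n$ we have $1-e^{-D_\theta^2/8}\gtrsim D_\theta^2/(\log n)^6$. Since $\|D_\theta\|>\varepsilon_n$,
$$\mathbb E\,L_n(\theta)^{1/2}=\big(\mathbb E\,e^{-D_\theta(X_1)^2/8}\big)^n\le e^{-(\log n)^2/C}.$$
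Choose an $n^{-2}$-net of $\mathcal R$ consisting of at most $n^C$ of its points. By Markov's inequality and a union bound, $L_n\le e^{-(\log n)^2/C}$ on the net, except with probability $e^{-(\log n)^2/C}$.

Outside another event of such probability, all inputs and noise variables have norm at most $\log n$. In that case $\log L_n$ is $n(\log n)^C$-Lipschitz on $\{|\theta|_\infty\le\log n\}$, so the bound extends from the net to $\mathcal R$. $\square$

Now let $\Psi_n$ be finite sets of functions on $\mathbb R^d$, with $\sum_{\psi\in\Psi_n}\|\psi\|=O(1)$ and $|\psi|\le\sqrt n$ for each $\psi$. Define
$$\Lambda_n(\theta)=\max\big\{\sqrt n\,|\langle D_\theta,\psi\rangle|:\ \psi\in\Psi_n,\ |D_\theta|\le1\text{ wherever }\psi\ne0\big\},$$
where the maximum of the empty set is 0.

**Lemma 2.** *Let $0\le B_n=O(\log n)$. Then $F_n\simeq B_n$, provided that for some $C$ and some such $\Psi_n$,*
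$$\text{(i)}\ \ \pi\big(\|D_\theta\|^2\le C/n\big)\gtrsim e^{-B_n},\qquad\text{(ii)}\ \ \int_{\Theta_n}e^{-\Lambda_n}d\pi\lesssim e^{-B_n}.\tag{5}$$

*Proof.* Restrict $Z_n=\int L_n\,d\pi$ to the set in (i) and apply Jensen's inequality. Since $\mathbb E[-\log L_n(\theta)]=n\|D_\theta\|^2/2$, this gives $\mathbb EF_n\le B_n+C$. It remains to show that $\mathbb E(B_n-F_n)_+=O(1)$.

Put
$$W_\psi=n^{-1/2}\sum_{l}(Y_l-f^*(X_l))\,\psi(X_l),\qquad W=\sum_{\psi\in\Psi_n}|W_\psi| .$$
Then $\mathbb EW\le\sum\|\psi\|=O(1)$. Let $\mathbb E_\theta$ denote expectation when the data are generated by $f_\theta$. Integrating out the noise gives $\mathbb E_\theta e^{\pm W_\psi}=(\mathbb E e^{U})^n$, where $U=\pm D_\theta\psi/\sqrt n+\psi^2/(2n)$ is evaluated at $X_1$.

Suppose $|D_\theta|\le1$ wherever $\psi\neq0$. Then $|U|\le3/2$ and $U^2\le3\psi^2/n$. The inequality $e^U\le1+U+U^2$ gives
$$\mathbb E_\theta e^{\pm W_\psi}\le\exp\big(\pm\sqrt n\langle D_\theta,\psi\rangle+4\|\psi\|^2\big).$$
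Choosing the best $\psi$ and the best sign, we obtain $\mathbb E[e^{-W}L_n(\theta)]=\mathbb E_\theta e^{-W}\lesssim e^{-\Lambda_n(\theta)}$.

On the event of Lemma 1,
$$(B_n-F_n)_+\le W+e^{B_n-W}Z_n\le W+e^{B_n}\int_{\Theta_n}e^{-W}L_n\,d\pi+1 ,$$
and the right side has bounded expectation by (ii). The complementary event contributes $o(1)$ by the Cauchy–Schwarz inequality, because $B_n=O(\log n)$ and $\mathbb E(\log Z_n)_+^2\le\mathbb EZ_n=1$. $\square$

### A.2 Coordinates for the hidden units

Write
$$z_i=(g_i,h_i)=a_i(w_i,b_i),\qquad t_i=|b_i|/|w_i|=|h_i|/|g_i| .$$
Unit $i$ computes $\max(z_i^T\tilde x,0)$ if $a_i>0$, and $\min(z_i^T\tilde x,0)$ if $a_i<0$. Its hyperplane is at distance $t_i$ from the origin. We call it *active* where $w_i^Tx+b_i>0$.

Negating $(a_i,w_i,b_i)$ preserves both $\pi$ and $z_i$. Hence each of $\operatorname{sgn}a_i$ and $\operatorname{sgn}b_i$ is uniform and independent of $z_i$. With $\rho=|z|/\tau$, the density of $z_i$ is
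$$p(z)\propto\int_0^\infty a^{-d-1}e^{-a^2/2-\rho^2/(2a^2)}da=\rho^{-d/2}K_{d/2}(\rho)\asymp\rho^{-d}(1+\rho)^{(d-1)/2}e^{-\rho},\tag{6}$$
by the standard asymptotics of the modified Bessel function $K_{d/2}$. In particular, the densities of $z_i$ and of $g_i$ are bounded outside any neighbourhood of the origin.

Suppose $k\ge m$, fix $s$, and call the units $i>m$ spare. Put $z_0^*=(v_s,c_s)$ and $z_j^*=s_j\gamma_j\omega_j$. Define $y=(y_0,\dots,y_m)$ by
$$\bar z=(0,c)+\sum_{i>m,\ b_i>0}z_i,\qquad y_0=\bar z-z_0^*,\qquad y_j=z_j-z_j^*\quad(1\le j\le m).\tag{7}$$
If $\operatorname{sgn}a_j=\operatorname{sgn}\gamma_j$ for all $j\le m$, then (4) and the identity $u_+=u+(-u)_+$ give
$$D_\theta(x)=\sum_{i>m}R_i(x)+O(|y||\tilde x|),\qquad R_i(x)=a_i\big(-\operatorname{sgn}(b_i)(w_i^Tx+b_i)\big)_+ .\tag{8}$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The second moment of a rectified Gaussian ([5]; see [12, Theorem 1]) gives
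$$\|R_i\|^2=|g_i|^2\big[(1+t_i^2)\Phi(-t_i)-t_i\phi(t_i)\big]\asymp|g_i|^2\,t_i^{-3}e^{-t_i^2/2}\qquad(t_i\ge1).\tag{9}$$
The last estimate holds because the bracket equals $\phi(t_i)\int_0^\infty u^2e^{-t_iu-u^2/2}du$.

### A.3 Location of the hidden units

For hyperplanes $\{u^Tx+q=0\}$ and $\{u'^Tx+q'=0\}$ with unit normals, we use the distance $\min_\pm|(u,q)\pm(u',q')|$. The next lemma says that a kink can only be cancelled by nearby kinks.

**Lemma 3.** *Let $f$ be an affine function plus $\frac12\sum_{i=0}^{M}\beta_i|u_i^Tx+q_i|$, where $M\le k+m$ and the $(u_i,q_i)$ are arbitrary with $|u_i|=1$. Let $P_i$ be the corresponding hyperplanes. Then, for $0<\eta<1$,*
$$|\beta_0|\le\sum_{i\ge1:\ \operatorname{dist}(P_i,P_0)\le\eta}|\beta_i|+C\eta^{-(d+2)/2}e^{(|q_0|+3)^2/4}\|f\| .$$

*Proof.* Consider an index $i$ with $\operatorname{dist}(P_i,P_0)>\eta$, and choose the sign of $(u_i,q_i)$ so that $u_i^Tu_0\ge0$. Restricted to $P_0$, the function $u_i^Tx+q_i$ has value $A=q_i-q_0u_i^Tu_0$ at the point $-q_0u_0$, and gradient $B=u_i-(u_i^Tu_0)u_0$. We have $|u_i-u_0|\le\sqrt2|B|$ and $|q_i-q_0|\le|A|+|q_0||B|$. Hence $|A|+|B|\ge\eta':=\eta/(2+|q_0|)$.

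Let $\mathcal D$ be the unit ball of $P_0$ centred at $-q_0u_0$ (a point if $d=1$), and let $\delta\le\eta'/4$. If $|B|<\eta'/4$, then no point of $\mathcal D$ is within $\delta$ of $P_i$. Otherwise such points lie in a slab of $P_0$ of width at most $8\delta/\eta'$. So for $\delta=\eta'/C$ there is $x_0\in\mathcal D$ whose $\delta$-neighbourhood misses all these $P_i$.

Let $\chi(x)=\chi_0((x-x_0)/\delta)$, where $\chi_0\ge0$ is a fixed smooth, radially non-increasing bump supported in the unit ball. Then
$$\int f\,\nabla^2\chi\,dx=\sum_i\beta_i\int_{P_i}\chi,\qquad 0\le\int_{P_i}\chi\le\int_{P_0}\chi\asymp\delta^{d-1}.$$
The support of $\chi$ lies in $\{|x|\le|q_0|+2\}$. By the Cauchy–Schwarz inequality,
$$\Big|\int f\,\nabla^2\chi\,dx\Big|\lesssim e^{(|q_0|+2)^2/4}\delta^{d/2-2}\|f\| .$$
Divide by $\int_{P_0}\chi$ and absorb the power of $2+|q_0|$ into the exponential. $\square$

We apply Lemma 3 to $D_\theta$, whose coefficients $\beta$ have absolute values $|g_i|$ and $|\gamma_j|$. Let $\eta_0=n^{-1/(2d+8)}$, and let $\Theta_{n,s}$ be the set of $\theta\in\Theta_n$ such that
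$$|g_j|\ge\frac{|\gamma_j|}{2k},\qquad\Big|\frac{(w_j,b_j)}{|w_j|}-s_j\omega_j\Big|\le\eta_0\qquad(1\le j\le m).\tag{10}$$
We also fix closed *reference balls* $U_0,U_1^\pm,\dots,U_m^\pm$ that miss all the target hyperplanes. We choose them so that $U_j^+$ and $U_j^-$ are separated by $H_j$ and by no other target hyperplane. This is possible because the $H_j$ are distinct.

**Lemma 4.** *If $\Theta_n$ is non-empty then $k\ge m$, and every $\theta\in\Theta_n$ lies in some $\Theta_{n,s}$ after a permutation of the units. For each $\theta\in\Theta_{n,s}$ there are integers $\nu_{ji}$, of absolute value at most $m+1$, such that*
$$z_j=z_j^*+\sum_{i>m}\nu_{ji}z_i+O(\varepsilon_n)\quad(1\le j\le m),\qquad(0,c)+\sum_{i>m}\nu_{0i}z_i=z_0^*+O(\varepsilon_n).\tag{11}$$

*Proof.* Apply Lemma 3 with $P_0=H_j$ and $\eta=\eta_0$. The error term is $o(1)$, so some unit with $|g_i|\ge|\gamma_j|/(2k)$ has its hyperplane within $\eta_0$ of $H_j$. These units are different for different $j$, which proves the first statement.

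By (10), unit $j\le m$ is active on all of a reference ball if $s_j\omega_j^T\tilde x>0$ there, and on none of it otherwise. By comparing volumes, each reference ball $U$ contains a ball of radius $1/C$ that misses the hyperplanes of the spare units. On this smaller ball $D_\theta(x)=\ell_U^T\tilde x$, where
$$\ell_U=(0,c)-z_0^*+\sum_{j\le m\text{ active}}(z_j-z_j^*)+\sum_{i>m\text{ active}}z_i .\tag{12}$$
It follows that $|\ell_U|\lesssim\|D_\theta\|\le\varepsilon_n$. Subtracting (12) for $U_j^-$ from (12) for $U_j^+$ gives the first relation in (11), with $|\nu_{ji}|\le1$. Substituting these relations into (12) for $U_0$ gives the second. $\square$

Both $\pi$ and $\Lambda_n$ are invariant under permutations of the units. It therefore suffices to check (5)(ii) on each $\Theta_{n,s}$.

Let $\mathcal E(\eta)$ be the set of $\theta\in\Theta_{n,s}$ for which some spare unit $i$ has one of the following properties:

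- $|g_i|\le\eta$;
- its hyperplane is within $\eta$ of a target hyperplane or of the hyperplane of another unit.

Put $N=m(d+1)+1$ if $\Delta=0$, and $N=(m+1)(d+1)$ if $\Delta>0$.

**Lemma 5.** *Let $\eta_0\le\eta=o(1)$. Then $\pi(\mathcal E(\eta))\lesssim\varepsilon_n^N\sqrt\eta\,\log n$. On $\Theta_{n,s}\setminus\mathcal E(\eta)$, every spare unit satisfies*
$$(t_i+3)^2\ge T^2-2(d+4)\log(1/\eta)-C\log\log n.\tag{13}$$

*Proof.* Outside $\mathcal E(\eta)$, Lemma 3 gives $\eta<|g_i|\lesssim\eta^{-(d+2)/2}e^{(t_i+3)^2/4}\varepsilon_n$. Taking logarithms gives (13).

To bound the prior mass, we may fix the integers in (11), since there are finitely many choices. Given the spare units, (11) confines $c$ and each of $z_1,\dots,z_m$ to a ball of radius $O(\varepsilon_n)$. By (10), the relevant densities are bounded. This contributes a factor $O(\varepsilon_n^{m(d+1)+1})$.

On $\mathcal E(\eta)$, one of two events that involve only the spare units occurs.

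- Some spare unit has $|g_i|\le\eta$. This needs $|a_i|\le\sqrt\eta$ or $|w_i|\le\sqrt\eta$, so it has probability $O(\sqrt\eta)$.
- Some spare $t_i$ is within $2\eta$ of some $|q_j|$ or of another spare $t_{i'}$. Condition on all parameters except $b_i$, with $|w_i|\lesssim\log n$. The event confines $b_i$ to a set of measure $O(\eta\log n)$.

This proves the bound when $\Delta=0$.

When $\Delta>0$, (11) also requires $\sum_{i>m}\nu_{0i}g_i=v_s+O(\varepsilon_n)$. Then some spare unit $l$ has $\nu_{0l}\ne0$ and $|g_l|\ge1/C$. Given the other $g_i$, this requirement on $g_l$ has probability $O(\varepsilon_n^d)$. In the first event above we must have $i\ne l$. The bound for the second event holds conditionally on all the $(a_i,w_i)$. In both cases the bounds therefore multiply. $\square$

Put $\eta_1=e^{-2(1+\Delta/\tau)T}$ and $\Theta'_{n,s}=\Theta_{n,s}\setminus\mathcal E(\eta_1)$. Lemma 5 gives
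$$\pi(\mathcal E(\eta_1))\le n^{-N/2}(\log n)^Ce^{-(1+\Delta/\tau)T},\qquad t_i\ge T-C\ \text{ on }\Theta'_{n,s}\text{ for all }i>m.\tag{14}$$
On $\Theta'_{n,s}$, a spare unit is thus active on all the reference balls if $b_i>0$, and on none of them otherwise. So (12) holds on the whole of each $U$, and it reads $\ell_U=y_0+\sum_{j\le m\text{ active}}y_j$. The elimination used in Lemma 4 gives $|y|\lesssim\max_U|\ell_U|$.

From now on, $\Psi_n$ contains the coordinates of $\tilde x\,\mathbf 1_U(x)$ for every reference ball $U$. These coordinates have a positive definite Gram matrix for each $U$, and $|D_\theta|\lesssim\varepsilon_n$ on $U$. Hence, on $\Theta'_{n,s}$,
$$|y|\lesssim\varepsilon_n,\qquad\Lambda_n(\theta)\gtrsim\sqrt n\,|y| .\tag{15}$$
By (10) and (15), we also have $\operatorname{sgn}a_j=\operatorname{sgn}\gamma_j$ for $j\le m$, so (8) holds on $\Theta'_{n,s}$.

### A.4 The prior mass of distant units

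**Lemma 6.** *Let $r\ge2$, and let $\mathcal K$ be a compact subset of $(\mathbb R^d\setminus\{0\})\times\mathbb R$. For large $S$, the measure $\pi(\bar z\in\cdot\,,\ \min_{i>m}t_i\ge S)$ has a density on $\mathcal K$. At $(g^0,h^0)\in\mathcal K$, this density is*
$$\asymp S^{-rd+(d-3)/2}(\log S)^{r-2}e^{-S|g^0|/\tau},$$
*with constants that also depend on $\mathcal K$. The estimate remains true if we also require $|g_i|\le\max_{\mathcal K}|g^0|$ for all $i>m$.*

*Proof.* Dividing $c$, the $z_i$ and $\mathcal K$ by $\tau$, we may take $\tau=1$ in (6). The bias $c$ still has a centred Gaussian density, which we call $\varphi$. Number the spare units $1,\dots,r$, and put $G_i=Sg_i$ and $V=S|g^0|$.

The event $t_i\ge S$ is the event $|G_i|\le|h_i|$, and on it $|h_i|\le|z_i|\le(1+S^{-2})|h_i|$. By (6), the density of $(G_i,h_i)$ on this event is $\lesssim S^{-d}\kappa(G_i,h_i)$, where
$$\kappa(G,h)=|h|^{-d}(1+|h|)^{(d-1)/2}e^{-|h|}\,\mathbf 1\{|G|\le|h|\}.$$
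The reverse inequality holds when $|h_i|\le S^2$. A unit with $b_i<0$ does not enter $\bar z$, and contributes a factor $O(S^{-d})$. The required density is therefore $\lesssim S^{d-rd}\sum_{l=1}^rI_l$, where
$$I_l=\int_{G_1+\dots+G_l=Sg^0}\varphi\Big(h^0-\sum_{i\le l}h_i\Big)\prod_{i\le l}\kappa(G_i,h_i).$$
The integral is over all the $h_i$ and all but one of the $G_i$.

Let $G_i^\parallel\in\mathbb R$ and $G_i^\perp\in\mathbb R^{d-1}$ be the components of $G_i$ along and orthogonal to $g^0$, and put $\xi_i=|h_i|-G_i^\parallel$. Then $\prod_ie^{-|h_i|}=e^{-V}\prod_ie^{-\xi_i}$. The constraint $|G_i|\le|h_i|$ becomes $|G_i^\perp|^2\le\xi_i(2|h_i|-\xi_i)$. In particular,
$$\int\kappa(G,h)e^{G^\parallel}dG\asymp\frac{(1+|h|)^{(d-1)/2}}{|h|^d}\int_0^{2|h|}\big(\xi(2|h|-\xi)\big)^{(d-1)/2}e^{-\xi}d\xi\asymp\frac1{1+|h|}.\tag{16}$$

*Upper bound.* Where $|\sum h_i|>V/2$ or $\sum|h_i|>4V$, the integrand of $I_l$ is $\lesssim e^{-2V}\prod_i\kappa(G_i,h_i)e^{|h_i|/2}$. The function $\kappa e^{|h|/2}$ is integrable, and its integral over $h$ is bounded for $|G|\ge1$. Since some $|G_i|\ge V/r\ge1$, this region contributes $O(e^{-2V})$.

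In the remaining region $\sum|h_i|\ge V$ and $|\sum h_i|\le V/2$. Hence $l\ge2$ and, after relabelling, $h_1\ge V/(4r)$ and $h_2\le-V/(4r)$. Eliminate $G_2$, and use $c=h^0-\sum h_i$ as a variable in place of $h_2$. Fix $c$ and the units $3,\dots,l$. Then
$$\xi_1=h_1-G_1^\parallel,\qquad\xi_2=h_1+G_1^\parallel+\text{constant},$$
so $(\xi_1,\xi_2)$ can replace $(h_1,G_1^\parallel)$, with constant Jacobian. Also $|G_1^\perp|^2\le8V\xi_1$. After extracting the factor $e^{-V}$, units 1 and 2 therefore contribute at most
$$CV^{-(d+1)}\int_0^\infty\!\!\int_0^\infty(V\xi_1)^{(d-1)/2}e^{-\xi_1-\xi_2}d\xi_1d\xi_2\lesssim V^{-(d+3)/2}.$$
Each of the other units contributes $O(\log V)$, by (16) and $|h_i|\le4V$. Thus
$$\sum_lI_l\lesssim e^{-V}V^{-(d+3)/2}(\log V)^{r-2}.$$
Since $V\asymp S$, this is the claimed upper bound.

*Lower bound.* Take all $b_i>0$ and use the same variables. Restrict them to
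$$|c|\le1,\qquad|G_i|\le|h_i|\le V^{1/4}\ \ (i\ge3),\qquad\xi_1,\xi_2\in[1,2],\qquad|G_1^\perp|\le\sqrt V/2 .$$
Then $h_1$ and $-h_2$ both equal $V/2+O(V^{1/4})$, and $|G_2^\perp|\le\sqrt V/2+O(V^{1/4})$. So the constraints $|G_i|\le|h_i|$ also hold for $i=1,2$. These two units contribute $\gtrsim V^{-(d+1)}V^{(d-1)/2}$. By (16), each of the others contributes $\gtrsim\log V$. Finally, $|h_i|\le V\le S^2$ and $|g_i|\le|g^0|$ for every $i$ in this region. $\square$

### A.5 Completion of the proofs

In each proof, $B_n$ denotes the claimed expansion, and we check (5). For Theorems 1 and 2, (14) gives $\pi(\mathcal E(\eta_1))=o(e^{-B_n})$. So only $\Theta'_{n,s}$ matters in (ii).

**Proof of Theorem 1.** For (i), choose $s$ with $v_s=0$. Require $\operatorname{sgn}a_j=\operatorname{sgn}\gamma_j$ and $|y_j|\le n^{-1/2}$ for $1\le j\le m$, and $|c-c_s|\le n^{-1/2}$. For the spare units require $|a_i|\le1$, $-2\le b_i\le-1$ and $|w_i|\le1/T$, so that $t_i\ge T$. This set has prior mass $\asymp n^{-N/2}T^{-rd}\asymp e^{-B_n}$. On it, $\|D_\theta\|^2\lesssim1/n$ by (8) and (9).

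For (ii), use (15) and integrate first over $z_1,\dots,z_m$ and $c$, whose densities are bounded on $\Theta'_{n,s}$. This gives $O(n^{-N/2})$. By (14), each spare unit must satisfy $|w_i|\le|b_i|/(T-C)$, which has probability $O(T^{-d})$. $\square$

**Proof of Theorem 2.** Here
$$e^{-B_n}\asymp n^{-\lambda_0}T^{-rd+(d-3)/2}(\log T)^{r-2}e^{-\Delta T/\tau}.$$
We apply Lemma 6 with $\mathcal K$ the closed ball of radius $\Delta/2$ about $z_0^*$.

For (i), choose $s$ with $|v_s|=\Delta$. Require $\operatorname{sgn}a_j=\operatorname{sgn}\gamma_j$ for $1\le j\le m$, and $|y_j|\le n^{-1/2}$ for $0\le j\le m$. For the spare units require $t_i\ge T$ and $|g_i|\le2\Delta$. By Lemma 6 with $S=T$, this set has prior mass $\gtrsim e^{-B_n}$. On it, $\|D_\theta\|^2\lesssim1/n$ by (8) and (9).

For (ii), use (15) and integrate over $z_1,\dots,z_m$, which gives $O(n^{-m(d+1)/2})$. Then integrate over $y_0$, using Lemma 6 with $S=T-C$. Since $|y_0|\lesssim\varepsilon_n$, we have $S|g^0|\ge\Delta T-C$ on the range of integration. The total is $O(e^{-B_n})$. $\square$

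**Proof of Theorem 4.** Let $\mathcal K$ be any closed ball about the origin in parameter space. On $\mathcal K\cap\Theta_{n,s}\setminus\mathcal E(\eta_0)$, (13) gives $t_i\ge T/2$ for every spare unit. Hence $|g_i|=|h_i|/t_i\to0$ uniformly. This contradicts the second relation in (11), because $\Delta>0$. So this set is empty for large $n$, and Lemma 5 gives
$$\pi(\mathcal K\cap\Theta_n)\le n^{-\lambda_0-1/(4d+16)}(\log n)^C .$$
This proves the bound on the local learning coefficients.

The left side is also the expectation of $\int_{\mathcal K\cap\Theta_n}L_n\,d\pi$. With Lemma 1, this gives $\int_{\mathcal K}L_n\,d\pi=o_p(e^{-B_n})$, where $B_n$ is the expansion in Theorem 2. That theorem gives $\int L_n\,d\pi=e^{-B_n+O_p(1)}$, and the second statement follows. $\square$

## B The cases with fewer than two spare units

### B.1 The case of $\Delta>0$ and $r=1$

**Proof of Theorem 3.** The only spare unit is unit $k$. We treat $\Theta'_{n,s}$ and $\mathcal E(\eta_1)$ separately. For each, we bound the integral in (5)(ii) and find a set of matching prior mass for (5)(i).

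*A distant spare unit.* On $\Theta'_{n,s}$, (15) and $\Delta>0$ force
$$b_k>0,\qquad g_k=v_s+O(\varepsilon_n),\qquad c=c_s-h_k+O(\varepsilon_n).$$
We use $(y,h_k)$ as affine coordinates for $(z_1,\dots,z_k,c)$. Since $1\le|h_k|\le(\log n)^2$, (6) shows that their density is $\asymp\varrho(h_k)$, where
$$\varrho(h)=|h|^{-(d+1)/2}\exp\Big(-\frac{|h|}\tau-\frac{(h-c_s)^2}{2\tau}\Big).$$
Define $S_n$ by $S_n^{-3}e^{-S_n^2/2}=1/n$. Then $S_n^2=2\log n-3\log\log n+O(1)$ and $S_n=T-o(1)$. Put $h^*=|v_s|S_n$ and
$$M_{n,s}=n^{-\lambda_0}T^{-1}\max_\pm\varrho(\pm h^*).$$
The derivative of $\log\varrho$ with respect to $|h|$ is at most $-T/C$ for $|h|\ge h^*-1$. It is at least $-CT$ for $\big||h|-h^*\big|\le1$.

Consider the set on which $\operatorname{sgn}a_j=\operatorname{sgn}\gamma_j$ for $j\le m$, $b_k>0$, $|y|\le n^{-1/2}$ and $h^*\le|h_k|\le h^*+1/T$. The same density estimate applies, so its prior mass is $\asymp M_{n,s}$. On it $t_k\ge S_n-O(Tn^{-1/2})$, so $\|D_\theta\|^2\lesssim1/n$ by (8) and (9).

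For the matching upper bound, take each of the unit vectors $u=\pm v_s/|v_s|$ and let
$$\Omega_u=\{x:|x|\le2T,\ S_n\le u^Tx\le S_n+1/S_n\}.$$
This set has Gaussian measure $\asymp T^2/n$. We add the functions $A\sqrt n\,T^{-1}\mathbf 1_{\Omega_u}$ to $\Psi_n$, where $A$ is a large constant. They have bounded norm and are at most $\sqrt n$.

On $\Theta'_{n,s}$, (8) and (15) give $\|R_k\|\lesssim\varepsilon_n$. By (9), $t_k\ge T-o(1)$, and so $|h_k|\ge h^*-o(1)$. Let $\sigma=\operatorname{sgn}a_k$ and $u=-\sigma v_s/|v_s|$. On $\Omega_u$, (8) reads
$$\sigma D_\theta(x)=\big(|v_s|u^Tx-|h_k|\big)_++O(T\varepsilon_n).$$
This is $o(1)$, and it is at least $(h^*-|h_k|)_+-O(T\varepsilon_n)$. Together with (15), this gives
$$\Lambda_n(\theta)\ge\big(\sqrt n\,|y|+AT(h^*-|h_k|)_+\big)/C-1 ,$$
with $C$ independent of $A$. For large $A$, the second term outweighs the growth of $\log\varrho$ as $|h_k|$ decreases below $h^*$. Hence $\int_{\Theta'_{n,s}}e^{-\Lambda_n}d\pi\lesssim M_{n,s}$.

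Finally,
$$-\log M_{n,s}=\lambda_0\log n+\frac{|v_s|^2S_n^2}{2\tau}+\frac{|v_s|(1-|c_s|)S_n}{\tau}+\frac{d+3}2\log T+O(1).$$
The minimum of this expression over $s$ is $\lambda_0\log n+J_n+O(1)$.

*A spare unit on a target hyperplane.* On $\mathcal E(\eta_1)$, (11) gives $|g_k|\ge1/C$. The hyperplane of unit $k$ is therefore within $2\eta_1$ of a target hyperplane, which we take to be $H_1$. In particular, it misses the reference balls. Put $\omega=s_1\omega_1$.

If $(w_k,b_k)/|w_k|$ were close to $\omega$, units 1 and $k$ would be active on the same reference balls. Elimination in (12) would then give $(0,c)=z_0^*+O(\varepsilon_n)$, contrary to $\Delta>0$. So this vector is close to $-\omega$, and unit $k$ is active exactly on those reference balls where unit 1 is not. Redefine
$$y_0=z_k+(0,c)-z_0^*,\qquad y_1=z_1-z_k-z_1^*,$$
and keep the other $y_j$. Then (12) again reads $\ell_U=y_0+\sum_{j\le m\text{ active}}y_j$, so (15) holds.

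The vector $g_k=v_s+O(\varepsilon_n)$ makes an angle $o(1)$ with the line $\mathbb Ru_1$. So for large $n$ this case can occur only if $v_s=-\beta s_1u_1$ for some $\beta\ne0$, which makes $f^*$ leaky. Put $\beta'=\gamma_1-\beta$. Flipping $s_1$ changes $v_s$ into $\beta's_1u_1$, so $\beta'\ne0$. The orientations of the units and (15) give
$$\operatorname{sgn}a_k=\operatorname{sgn}\beta,\qquad\operatorname{sgn}a_1=\operatorname{sgn}\beta',\qquad\operatorname{sgn}a_j=\operatorname{sgn}\gamma_j\quad(2\le j\le m).\tag{17}$$

Define $\delta$ by $h_k=-\beta s_1q_1-\delta$. Then $(y,\delta)$ are affine coordinates for $(z_1,\dots,z_k,c)$, with density $\asymp1$ near zero. In the present case $\delta=o(1)$. We have
$$z_k=-\beta\omega-(0,\delta)+O(|y|),\qquad z_1=\beta'\omega-(0,\delta)+O(|y|).$$
Hence every $\theta$ with the signs (17) satisfies
$$D_\theta(x)=Q_\delta(\omega^T\tilde x)+O(|y||\tilde x|),\qquad Q_\delta(\zeta)=\beta\Big(\zeta+\frac\delta\beta\Big)_++\beta'\Big(\zeta-\frac\delta{\beta'}\Big)_+-\gamma_1\zeta_+ .\tag{18}$$
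The functions $Q_{\pm1}$ are continuous and compactly supported. They are non-zero because they have a kink at 0. Also $Q_\delta(\zeta)=|\delta|\,Q_{\operatorname{sgn}\delta}(\zeta/|\delta|)$, so the first term in (18) has squared norm $O(|\delta|^3)$.

For any leaky target, with $s$ and $H_1$ chosen accordingly, consider the set defined by (17), $|y|\le n^{-1/2}$ and $|\delta|\le n^{-1/3}$. It has prior mass $\asymp n^{-\lambda_0-1/3}$, and $\|D_\theta\|^2\lesssim1/n$ on it.

For the matching upper bound, choose compact intervals $I_\pm$ of positive length and a number $\vartheta>1$ with the following property. For $\zeta\in I_\pm$ and $1\le t\le\vartheta$, the value $Q_{\pm1}(\zeta/t)$ has constant sign and is bounded away from zero. For each integer $l\ge0$ with $\delta_l:=\vartheta^ln^{-1/3}\le1$, add to $\Psi_n$ the two functions
$$n^{-1/6}\delta_l^{-1}\,\mathbf 1\{\omega^T\tilde x\in\delta_lI_\pm,\ |x|\le R\},$$
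where $R$ is a large constant. We do this for each of the finitely many possible choices of $s$ and of the target hyperplane. The supports have Gaussian measure $\asymp\delta_l$. The functions are therefore at most $n^{1/6}$ and have norms $O(\vartheta^{-l/2})$, which are summable.

By (18), $D_\theta=o(1)$ on $\{|x|\le R\}$. If $\delta_l\le|\delta|\le\delta_{l+1}$, the function with index $l$ and the sign of $\delta$ gives $\Lambda_n\ge n^{1/3}|\delta|/C-C\sqrt n|y|$. Combining this with (15), we obtain for all $\delta$ in the present case
$$\Lambda_n(\theta)\ge\big(\sqrt n\,|y|+n^{1/3}|\delta|\big)/C-1 .$$
Hence $\int_{\mathcal E(\eta_1)}e^{-\Lambda_n}d\pi\lesssim n^{-\lambda_0-1/3}$.

Combining the two parts, (5) holds with $e^{-B_n}\asymp n^{-\lambda_0}(e^{-J_n}+n^{-1/3})$ for leaky targets. For all other targets it holds with $e^{-B_n}\asymp n^{-\lambda_0}e^{-J_n}$. Lemma 2 completes the proof. $\square$

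### B.2 The case of $r<0$, or $r=0$ with $\Delta>0$

If $r<0$, then $\Theta_n$ is empty for large $n$ by Lemma 4. If $r=0$, the second relation in (11) gives $v_s=O(\varepsilon_n)$, so $\Theta_n$ is again empty when $\Delta>0$. In both cases, Lemma 1 gives $F_n\ge(\log n)^2/C$ with probability tending to one.
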